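# Random Walks on Cubes Truncated by Many Hyperplanes: Rapid Mixing at Bounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Morris and Sinclair proved that random walk on the $n$-dimensional cube truncated by a fixed number of knapsack constraints mixes in polynomial time. We show that the number of constraints may be unbounded, with arbitrary non-negative real weights, provided the system has bounded depth. Suppose it can be dismantled in $h$ rounds, each of which deletes from every connected piece at most $d$ items and a set of constraints of rank at most $d$. Then the mixing time is $n^{O((d+1)^h)}$, and the order of this exponent is optimal for all $d,h\ge1$. It follows that a subgraph-closed class of constraint overlap graphs guarantees polynomial mixing if and only if its paths have bounded length. For fixed $d$ and $h$ we also obtain a fully-polynomial randomized approximation scheme for the number of solutions. Our main tool is a hierarchical counterpart of balanced almost uniform permutations, built from randomly perturbed linear programs.

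## 1 Introduction

Let $A=(a_{ji})$ be a non-negative real $m\times n$ matrix and let $b_1,\dots,b_m\ge0$. We study the set $\Omega$ of points $\mathbf x\in\{0,1\}^n$ satisfying

$$\sum_{i=1}^n a_{ji}x_i\le b_j\qquad(1\le j\le m).$$

These are the vertices of the cube that survive truncation by $m$ hyperplanes with non-negative normals. They are also the solutions of a knapsack problem with $n$ items and $m$ constraints, and we identify $\mathbf x$ with the set of items $X=\{i:x_i=1\}$. Every subset of a solution is a solution.

Write $G_\Omega$ for the subgraph of the cube induced by $\Omega$. A step of the usual random walk on $G_\Omega$ has two parts:

1. with probability $\frac12$ stay at the current solution $X$, and otherwise draw a uniformly random item $i$;
2. flip the membership of $i$ in $X$, provided the result is a solution.

The walk converges to the uniform distribution. Convergence in polynomial time gives an efficient sampler, and with it a fully-polynomial randomized approximation scheme (fpras) for $|\Omega|$.

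Morris and Sinclair [15] bounded the mixing time by $O(n^{9/2+\epsilon})$ when $m=1$, and by a polynomial in $n$ for each fixed $m$. They also gave examples with mixing time $n^{\Omega(m)}$, and observed that unrestricted systems encode independent sets in graphs. Some hypothesis on $A$ is therefore needed.

Later work has gone mainly in two directions. Dynamic programming gives approximate counting algorithms for a fixed number of constraints [5, 10], and very fast ones for a single constraint [9, 3], but does not address the walk. For an arbitrary monotone set of density $\mu$ in the cube, Fei and Ferreira Pinto [8] proved a mixing time of $O(n^2/\mu)$, and Chen and Peres [4] obtained $O(\mu^{-1}\log(e/\mu)\,n\log n)$. These bounds allow any number of hyperplanes, but they are polynomial only if $\Omega$ occupies an inverse-polynomial fraction of the cube.

In this paper we replace the bound on the number of hyperplanes by a bound on how they interlock. Join each constraint to the items on which it has positive weight. In one *round* we may delete, from every connected component of this graph, up to $d$ items and any set of constraints of rank at most $d$. The *$d$-depth* of $A$ is the number of rounds needed to remove all edges (Definition 2.2). We prove that if the $d$-depth is at most $h$, then

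$$\tau_{\rm mix}\le(3n)^{44(d+1)^h},$$

whatever the weights, the capacities and the number of constraints (Theorem 4.3). For fixed parameters, this gives rapid mixing and an fpras in each of the following cases.

* Any number of constraints of total rank at most $d$. Here $h=1$, which includes the setting of [15].
* Items divided into arbitrarily many groups of arbitrary size, with $d$ constraints inside each group and $d$ further constraints on all items. Here $h=2$. An example is the set of partial assignments of jobs to $d$ machines of limited capacity, with machine-dependent job sizes.
* Systems whose item–constraint incidence graph has treedepth at most $h$. Here $d=1$.

We know of no earlier polynomial bound in the generality of the second or third case. Treedepth is a familiar parameter in integer programming, where it is usually combined with a bound on the coefficients [6, 7]. No such bound is needed here. We have not optimized constants, and we do not improve the exponent $9/2+\epsilon$ for a single hyperplane.

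The dependence on depth cannot be reduced. For all $d,h\ge1$ there are instances of $d$-depth at most $h$ with mixing time at least $c\,n^{(d+1)^h/48}$, where $c=c(d,h)>0$ and $n$ is arbitrarily large (Theorem 5.2).

Together the two bounds identify the patterns of overlap that guarantee rapid mixing. The *overlap graph* of $A$ has a vertex for each constraint, with two constraints adjacent if some item has positive weight in both. On a subgraph-closed class of overlap graphs, the worst-case mixing time is polynomial exactly when the class has no arbitrarily long paths (Theorem 5.3).

Our upper bound follows the plan of [15]. We route a multicommodity flow through $G_\Omega$, set a few items aside to maintain feasibility, and control congestion with a complementary encoding of the kind introduced in [13]. In [15], the order in which items are exchanged is a random permutation that is balanced for all constraints at once. The number of items set aside then grows with $m$.

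We organize the items into nested blocks and allow only a bounded number of blocks to be partly exchanged at any moment. A constraint confined to an untouched or a finished block needs no balancing. The difficulty is to coordinate the partly exchanged blocks at all levels while keeping the flow well spread. We do this with a rounding procedure that preserves linear equations exactly, so that it can be applied repeatedly to its own output. We call the result a *balanced almost uniform sweep*.

The rounding uses two known ideas. The first is that a vertex of a box cut by few equations has few fractional coordinates, as in [2, 11]. The second is to maximize a linear function perturbed by logistic noise, as in Pareto sampling [17] and perturb-and-MAP [16]. A different nearly independent rounding under knapsack constraints appears in [12]. What we need to prove is that our roundings form a connected family, and that a probability bound holds for the whole family at once.

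Section 2 recalls the flow bound and defines depth. Section 3 constructs sweeps, and section 4 turns them into a flow. Section 5 gives the lower bounds. Two technical arguments are left to the Appendix.

## 2 Mixing time, flows and depth

We assume $n\ge2$ throughout and write $[n]=\{1,\dots,n\}$. Let $\pi$ be the uniform distribution on $\Omega$. The mixing time $\tau_{\rm mix}$ is the first time at which the walk is within variation distance $\frac14$ of $\pi$ from every initial state.

A *flow* $f$ sends one unit from $X$ to $Y$ along paths of $G_\Omega$, for every ordered pair $X,Y\in\Omega$. Let $\mathcal C(f)$ be the largest total flow on an oriented edge, divided by $|\Omega|$. Let $\mathcal L(f)$ be the greatest length of a path that carries flow. We use Sinclair's bound in the form stated in [15].

**Theorem 2.1** [18] *Every flow $f$ in $G_\Omega$ satisfies $\tau_{\rm mix}\le4n(n+1)\,\mathcal C(f)\mathcal L(f)$.*

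The *incidence graph* of $A$ is the bipartite graph that joins item $i$ to constraint $j$ when $a_{ji}>0$.

**Definition 2.2** *Let $d\ge1$ be an integer. A $d$-reduction of length $h$ is a sequence of graphs $H_0\supseteq\dots\supseteq H_h$, where $H_0$ is the incidence graph and $H_h$ has no edges. Each $H_{l+1}$ is obtained by deleting from every component of $H_l$*

* *at most $d$ items, and*
* *a set of constraints whose rows, restricted to the items of that component of $H_l$, span a space of dimension at most $d$.*

*The $d$-depth of $A$ is the least length of a $d$-reduction.*

Empty deletions are allowed, so a reduction can always be lengthened.

**Lemma 2.3** *If no path in the overlap graph has more than $L$ vertices, then $A$ has $1$-depth at most $L$.*

**Proof:** Take a depth-first search forest of the overlap graph. It has at most $L$ generations, and every edge of the overlap graph joins an ancestor to a descendant. Delete one generation of constraints per round, starting with the roots. At each stage, the constraints in one component of the incidence graph lie in a single remaining subtree. Hence at most one of them is deleted in that round. $\square$

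## 3 Balanced almost uniform sweeps

### 3.1 Definitions

A *hierarchy* is a sequence $\mathcal P_0,\dots,\mathcal P_h$ of partitions of $[n]$, each refining the previous one, with $\mathcal P_h$ the partition into singletons. The members of $\mathcal P_l$ are the *blocks of level $l$*. A set that occurs at two levels counts as two blocks. The *children* of a block are the blocks of the next level that it contains.

A *weighting* assigns a subspace $W_K\subseteq\mathbb R^K$ to each block $K$ of level less than $h$. If $w\in\mathbb R^K$ and $l$ exceeds the level of $K$, define $w^{(l)}\in\mathbb R^{\mathcal P_l}$ by

$$w^{(l)}_C=\sum_{i\in C}w_i\quad\text{if }C\subseteq K,\qquad w^{(l)}_C=0\quad\text{otherwise}.$$

Let $V_l$ be the span of all $w^{(l)}$ with $w\in W_K$ and $K$ of level less than $l$.

**Definition 3.1** *Let $1=F_0\le F_1\le\dots\le F_h$ be integers. A weighting has width $(F_l)$ if the following holds for $1\le l\le h$. Let $\mathcal O$ be any set of blocks of levels less than $l$ that is closed under taking parents and has at most $F_k$ members at each level $k$. Let $J$ be the set of children of its members of level $l-1$. Then the restriction of $V_l$ to the coordinates in $J$ has dimension at most $F_l-1$.*

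**Lemma 3.2** *(a) If $\dim W_K\le d$ for all $K$, the weighting has width $F_l=(d+1)^l$.*

*(b) If there is a single $w\in\mathbb R^n$ with $W_K\subseteq\operatorname{span}(w|_K)$ for all $K$, the weighting has width $F_l=l+1$.*

**Proof:** If $K\notin\mathcal O$, then no descendant of $K$ is in $\mathcal O$, so the vectors arising from $W_K$ vanish on $J$. In case (a) the dimension is therefore at most $d\sum_{k<l}(d+1)^k=(d+1)^l-1$.

In case (b), every restricted vector is a linear combination of the vectors $(w|_K)^{(l)}$ with $K\in\mathcal O$ of level $l-1$. There are at most $F_{l-1}=l$ of these. $\square$

A *configuration* $\gamma$ assigns a number $\gamma_K\in[0,1]$ to every block. It measures how far the exchange of items in $K$ has progressed. We write $\gamma_i$ for the value at the level-$h$ block $\{i\}$, and call $K$ *open* if $0<\gamma_K<1$.

**Definition 3.3** *Fix a weighting of width $(F_l)$. A configuration is balanced if*

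1. *whenever $\gamma_K\in\{0,1\}$, all children of $K$ have the value $\gamma_K$;*
2. *at most $F_l$ blocks of level $l$ are open, for each $l$;*
3. *for every block $K$ of level less than $h$ and every $w\in W_K$,*
$$\sum_{i\in K}w_i\gamma_i=\gamma_K\sum_{i\in K}w_i.\tag{1}$$

*A balanced sweep is a compact connected set of balanced configurations that contains the all-zero and all-one configurations.*

The *pattern* of a vector with entries in $[0,1]$ is obtained by replacing every entry in $(0,1)$ by the symbol $*$. The next theorem is our form of almost uniformity. It is essential that the function $\omega$ does not depend on the weighting.

**Theorem 3.4** *Fix a hierarchy and integers $1=F_0\le\dots\le F_h$, and put $S=\sum_{l=0}^hF_l$. There is a non-negative function $\omega$ on patterns, with*
$$\sum_\sigma\omega(\sigma)\le(3n)^{9S},$$
*that has the following property. For every weighting of width $(F_l)$ there is a random balanced sweep $\Gamma$ such that, for all $\sigma$,*
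$$\Pr[\Gamma\text{ contains a configuration with pattern }\sigma]\le\omega(\sigma).\tag{2}$$

We first show how to pass from one level to the next.

### 3.2 Rounding at one level

Fix an index set $I$ with $|I|\le n$, a subspace $V\subseteq\mathbb R^I$ and an integer $F\ge1$. For $p\in[0,1]^I$, let $\operatorname{fr}(p)=\{c:0<p_c<1\}$ and define the polytope

$$Q(p)=\{z\in[0,1]^I:\ z-p\perp V,\ \ z_c=p_c\text{ for }c\notin\operatorname{fr}(p)\}.$$

It contains $p$. Put $M=\ln(4n-1)$. Given $\xi\in[-M,M]^I$, let $\operatorname{Opt}(\xi,p)$ be the face of $Q(p)$ that maximizes

$$\Phi_{\xi,p}(z)=\sum_{c\in\operatorname{fr}(p)}\Big(\xi_c+\ln\frac{p_c}{1-p_c}\Big)(z_c-p_c).$$

The set of *roundings* of $p$ is

$$R(\xi,p)=\{z\in\operatorname{Opt}(\xi,p):|\operatorname{fr}(z)|\le F\}.$$

**Lemma 3.5** *(a) The set of triples $(\xi,p,z)$ with $z\in\operatorname{Opt}(\xi,p)$ is closed, and so is the set with $z\in R(\xi,p)$.*

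*(b) If the restriction of $V$ to $\operatorname{fr}(p)$ has dimension at most $F-1$, then $R(\xi,p)$ is non-empty and connected.*

**Proof:** Part (a) is proved in Appendix A.1.

For (b), the smallest face of $Q(p)$ containing a point $z$ consists of the points of $Q(p)$ that agree with $z$ outside $\operatorname{fr}(z)$. Since $\operatorname{fr}(z)\subseteq\operatorname{fr}(p)$, this face has dimension at least $|\operatorname{fr}(z)|-(F-1)$. Thus every point on a vertex or an edge has at most $F$ fractional coordinates.

It follows that $R(\xi,p)$ contains the union of the vertices and edges of $\operatorname{Opt}(\xi,p)$, which is connected. Moreover, if $z\in R(\xi,p)$, then the smallest face containing $z$ lies in $R(\xi,p)$ and joins $z$ to a vertex. $\square$

Now let $\varphi(t)=e^t/(1+e^t)$ be the logistic distribution function. Choose the $\xi_c$ independently from this distribution, conditioned on $[-M,M]$. Since $\varphi(-M)=1/(4n)$, the conditioning multiplies probabilities by at most $(1-\frac1{2n})^{-n}\le2$. By Lemma 3.5(a), the events considered below are projections of $\sigma$-compact sets, and so are measurable.

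**Lemma 3.6** *Let $J\subseteq I$ be divided into at most $F$ groups, and suppose that $V|_J$ has dimension at most $F-1$. Let $\sigma\in\{0,1,*\}^J$ have at most $F$ stars, with $k_g^0$ zeros and $k_g^1$ ones in group $g$. Let $\mathcal E$ be the event that, for some $p$ that is constant on each group and has $\operatorname{fr}(p)=J$, some $z\in\operatorname{Opt}(\xi,p)$ has pattern $\sigma$ on $J$. Then*
$$\Pr[\mathcal E]\le(3n)^{7F}\prod_g\binom{k_g^0+k_g^1}{k_g^1}^{-1}.$$

**Proof:** Suppose $\xi\in\mathcal E$, and take $p,z$ as in the statement. By linear programming duality there is a vector $v\in V|_J$ for which the numbers

$$u_c=\ln\frac{p_c}{1-p_c}+v_c\qquad(c\in J)$$

satisfy

$$z_c>0\ \Longrightarrow\ \xi_c+u_c\ge0,\qquad\qquad z_c<1\ \Longrightarrow\ \xi_c+u_c\le0.\tag{3}$$

Call such a vector $u$ a *witness* for $\xi$.

We first bound a product associated with a witness. Convexity gives $1-p_c+p_ce^{v_c}\ge e^{p_cv_c}$, and hence

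$$\varphi(u_c)^{z_c}\varphi(-u_c)^{1-z_c}
=\frac{p_c^{z_c}(1-p_c)^{1-z_c}\,e^{v_cz_c}}{1-p_c+p_ce^{v_c}}
\le p_c^{z_c}(1-p_c)^{1-z_c}\,e^{v_c(z_c-p_c)}.$$

Multiply over $c\in J$. The exponentials cancel, because $z-p$ is supported on $J$ and orthogonal to $V$. If $p$ takes the value $\lambda$ on group $g$, the remaining factors on the right from that group contribute at most

$$\lambda^{k_g^1}(1-\lambda)^{k_g^0}\le\binom{k_g^0+k_g^1}{k_g^1}^{-1}.$$

At a starred coordinate, (3) gives $|u_c|=|\xi_c|\le M$, so the factor on the left is at least $1/(4n)$. Every witness therefore satisfies

$$\prod_{\sigma_c=1}\varphi(u_c)\prod_{\sigma_c=0}\varphi(-u_c)\le(4n)^F\prod_g\binom{k_g^0+k_g^1}{k_g^1}^{-1}.\tag{4}$$

Next we divide the witnesses into a small number of types. They all lie in the span of $V|_J$ and the indicator vectors of the groups, a space of dimension at most $2F$. Take $2n^2+1$ equally spaced grid points from $-M$ to $M$. Their spacing is at most $1/n$, because $M\le n$. The *type* of $u$ is the list of signs of $u_c-t$, over all $c\in J$ and all grid points $t$. By Lemma A.2, the number of types is at most

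$$\big(2n(2n^2+1)+1\big)^{2F}\le(5n^3)^{2F}.$$

For each type that contains a witness for some point of $\mathcal E$, fix one such witness $u^*$. Suppose $\xi$ has a witness $u$ of this type. If $\sigma_c=1$, then (3) shows that both $u_c$ and $u_c^*$ are at least $-M$. As the types agree, $\min\{u_c,M\}\le u_c^*+1/n$. Thus

$$\xi_c\ge-\min\{u_c,M\}\ge-u_c^*-1/n.$$

In the same way, $\xi_c\le-u_c^*+1/n$ when $\sigma_c=0$. Since $\varphi(t+1/n)\le e^{1/n}\varphi(t)$, the probability that all these inequalities hold is at most

$$2e\prod_{\sigma_c=1}\varphi(u_c^*)\prod_{\sigma_c=0}\varphi(-u_c^*).$$

Apply (4) to $u^*$ and sum over types. The lemma follows from $2e(4n)^F(5n^3)^{2F}=2e(100n^7)^F\le(3n)^{7F}$. $\square$

### 3.3 Constructing the sweep

**Proof of Theorem 3.4:** Write a configuration as $(\gamma^0,\dots,\gamma^h)$, with $\gamma^l\in[0,1]^{\mathcal P_l}$. Let $\Gamma_0\subseteq[0,1]^{\mathcal P_0}$ be the path that raises the coordinates from $0$ to $1$ one after another, in a fixed order.

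For $1\le l\le h$, let $R_l$ be the rounding of section 3.2 with $I=\mathcal P_l$, $V=V_l$ and $F=F_l$. Give each level its own independent noise vector $\xi^l$. Let $p(\gamma^{l-1})$ be the vector that assigns to each block of level $l$ the value of its parent, and set

$$\Gamma_l=\big\{(\gamma^0,\dots,\gamma^l):\ (\gamma^0,\dots,\gamma^{l-1})\in\Gamma_{l-1},\ \ \gamma^l\in R_l(\xi^l,p(\gamma^{l-1}))\big\}.$$

We take $\Gamma=\Gamma_h$.

*Balance.* Conditions 1 and 2 of Definition 3.3 hold by the definitions of $\Gamma_0$, $Q$ and $R$. For condition 3, let $K$ have level $k$ and let $w\in W_K$. For $l>k$ we have $w^{(l)}\cdot\gamma^l=w^{(l)}\cdot p(\gamma^{l-1})$. This says that

$$\sum_{C\in\mathcal P_l,\ C\subseteq K}\gamma_C\sum_{i\in C}w_i$$

has the same value for all $l\ge k$. Comparing $l=k$ with $l=h$ gives (1).

*Connectedness.* Assume that $\Gamma_{l-1}$ is compact and connected. Then $\Gamma_l$ is compact by Lemma 3.5(a). At any point of $\Gamma_{l-1}$, the open blocks form a set $\mathcal O$ as in Definition 3.1, and the corresponding set $J$ is $\operatorname{fr}(p(\gamma^{l-1}))$. By Lemma 3.5(b), the projection $\Gamma_l\to\Gamma_{l-1}$ is onto and has connected fibers.

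A partition of $\Gamma_l$ into two non-empty compact sets could not split any fiber. It would therefore project to such a partition of $\Gamma_{l-1}$, which is impossible. So $\Gamma_l$ is connected. It contains the all-zero and all-one points, since $Q(p)=\{p\}$ when $p$ is integral.

*Almost uniformity.* Call a pattern $\sigma=(\sigma^0,\dots,\sigma^h)$ *admissible* if $\sigma^0$ occurs on $\Gamma_0$, the children of each unstarred block copy its entry, and each $\sigma^l$ has at most $F_l$ stars. Only admissible patterns occur in $\Gamma$. Put $\omega=0$ on all other patterns, and for admissible $\sigma$ put

$$\omega(\sigma)=\prod_{l=1}^h\Bigg[(3n)^{7F_l}\prod_{K\in\mathcal P_{l-1}:\ \sigma_K=*}\binom{k_K^0+k_K^1}{k_K^1}^{-1}\Bigg],$$

where $k_K^0$ and $k_K^1$ count the children of $K$ marked $0$ and $1$.

If $\sigma$ occurs in $\Gamma$, then each $\xi^l$ lies in the event of Lemma 3.6, with $J$ the children of the starred blocks of level $l-1$, grouped by parent. For fixed $\sigma$ this event depends only on $\xi^l$. The levels are independent, so (2) follows.

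It remains to sum $\omega$. There are at most $2n+1$ choices of $\sigma^0$. Given $\sigma^{l-1}$, there are at most $(n+1)^{F_l}$ choices for the stars of $\sigma^l$. If a starred parent is then left with $k$ unstarred children, its reciprocal binomial coefficient sums to $k+1\le n+1$ over their $2^k$ markings. Hence level $l$ contributes a factor of at most

$$(3n)^{7F_l}(n+1)^{F_l+F_{l-1}}\le(3n)^{9F_l}.$$

Summing successively over levels $h,h-1,\dots,0$ gives $\sum_\sigma\omega(\sigma)\le(3n)^{9S}$. $\square$

## 4 A good flow at bounded depth

Fix a $d$-reduction $H_0,\dots,H_h$ of $A$, with $h\ge1$. Let $\mathcal P_l$ consist of the non-empty item sets of the components of $H_l$, together with a singleton for each item already deleted. These partitions form a hierarchy.

If a block $K$ of level $l<h$ comes from a component, let $D_K$ and $E_K$ be the sets of items and constraints deleted from that component in passing to $H_{l+1}$. For all other blocks, let both sets be empty.

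Consider solutions $X,Y$ with indicator vectors $\mathbf x,\mathbf y$. They determine the weighting

$$W_K=\operatorname{span}\big\{\big(a_{ji}(y_i-x_i)\big)_{i\in K}:\ j\in E_K\big\}.\tag{5}$$

Scaling columns cannot increase rank, so $\dim W_K\le d$. Note that the weighting depends on $X$ and $Y$, while the hierarchy does not.

Given a balanced configuration $\gamma$, we set aside the items of

$$B=\{i:0<\gamma_i<1\}\ \cup\bigcup_{K\text{ open}}D_K.$$

From the remaining items we form an intermediate state $Z$ and its encoding $Z'$:

$$Z=\{i\notin B:(1-\gamma_i)x_i+\gamma_iy_i=1\},\qquad Z'=\{i\notin B:\gamma_ix_i+(1-\gamma_i)y_i=1\}.$$

The set $B$ is determined by the pattern of $\gamma$. The sets $Z$ and $Z'$ are determined by this pattern and the pair $(X,Y)$.

**Lemma 4.1** *For every balanced configuration, both $Z$ and $Z'$ belong to $\Omega$.*

**Proof:** Interchanging $X$ and $Y$ leaves (5) unchanged, so it is enough to treat $Z$. Fix a constraint $j$ whose support $U=\{i:a_{ji}>0\}$ is non-empty. Let $k<h$ be the last level at which $j$ is a non-isolated vertex of $H_k$. For $l\le k$, let $K_l$ be the item set of the component of $H_l$ that contains $j$. An item of $U$ stays in the component of $j$ until it is deleted, so

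$$U\setminus K_l\subseteq D_{K_0}\cup\dots\cup D_{K_{l-1}}\qquad(0\le l\le k).\tag{6}$$

Suppose first that some $K_l$ is not open, and take the least such $l$. By (6), $U\setminus K_l\subseteq B$. On $K_l$ the values $\gamma_i$ are all $0$ or all $1$. Hence $Z\cap U$ is a subset of $X$ or of $Y$, and constraint $j$ holds.

Otherwise all of $K_0,\dots,K_k$ are open. Put $K=K_k$, so that $U\setminus K\subseteq B$ by (6). If $j\notin E_K$, then $j$ is isolated in $H_{k+1}$. This means that $U\cap K\subseteq D_K\subseteq B$, so $Z\cap U$ is empty. If $j\in E_K$, then (1) and (5) give

$$\sum_{i\in Z}a_{ji}\le\sum_{i\in K}a_{ji}\big(x_i+\gamma_i(y_i-x_i)\big)
=(1-\gamma_K)\sum_{i\in K}a_{ji}x_i+\gamma_K\sum_{i\in K}a_{ji}y_i\le b_j.\qquad\square$$

**Lemma 4.2** *Suppose that the weighting (5) has width $(F_l)$ for all $X,Y\in\Omega$, and put $S=\sum_lF_l$. Suppose also that $|B|\le2S$ for every balanced configuration. Then there is a flow $f$ with*
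$$\mathcal C(f)\le2\cdot16^S(3n)^{9S},\qquad\mathcal L(f)\le2\cdot4^S(3n)^{9S}.$$

**Proof:** Fix $X,Y$ and take the random sweep $\Gamma$ of Theorem 3.4. For $\gamma\in\Gamma$, let

$$\mathcal N(\gamma)=\{T\in\Omega:\ T\setminus B(\gamma)=Z(\gamma)\},\qquad\mathcal N=\bigcup_{\gamma\in\Gamma}\mathcal N(\gamma).$$

By Lemma 4.1, $Z(\gamma)\in\mathcal N(\gamma)$. Every member of $\mathcal N(\gamma)$ is joined to $Z(\gamma)$ within $\mathcal N(\gamma)$ by deleting items one at a time.

We claim that $X$ and $Y$ are connected in the subgraph induced by $\mathcal N$. Fix $\gamma\in\Gamma$. If $\gamma'\in\Gamma$ is close enough to $\gamma$, then every block open in $\gamma$ is open in $\gamma'$, and no coordinate differs by $1$. Consequently

$$B(\gamma)\subseteq B(\gamma'),\qquad Z(\gamma')=Z(\gamma)\setminus B(\gamma'),$$

and so $Z(\gamma)\in\mathcal N(\gamma')$. The component containing $Z(\gamma)$ is therefore a locally constant function of $\gamma$. Since $\Gamma$ is connected, it is constant. The all-zero and all-one configurations give $Z=X$ and $Z=Y$, which proves the claim.

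Each pattern contributes at most $2^{|B|}\le4^S$ vertices to $\mathcal N$, so $\mathrm E|\mathcal N|\le4^S(3n)^{9S}$. Condition on $|\mathcal N|$ being at most twice this bound, an event of probability at least $\frac12$. Then choose a shortest path from $X$ to $Y$ within $\mathcal N$, breaking ties by a fixed rule. The distribution of this path is our unit flow from $X$ to $Y$. The bound on $\mathcal L(f)$ is immediate.

For the congestion, fix a vertex $T$ and a pattern $\sigma$. We count the pairs $(X,Y)$ for which a balanced configuration with pattern $\sigma$ has $T\setminus B=Z$. The pattern determines $B$, and hence $Z$. Outside $B$, the pair $(X,Y)$ agrees with $(Z,Z')$ where $\sigma_i=0$ and with $(Z',Z)$ where $\sigma_i=1$. So the pair can be recovered from

$$\big(Z',\ X\cap B,\ Y\cap B\big).$$

By Lemma 4.1, there are at most $|\Omega|\,4^{|B|}\le|\Omega|\,16^S$ such triples. For each pair, $\sigma$ occurs in the conditioned sweep with probability at most $2\omega(\sigma)$. The total flow through $T$ is thus at most

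$$\sum_\sigma2\,\omega(\sigma)\,16^S|\Omega|\le2\cdot16^S(3n)^{9S}|\Omega|.$$

This also bounds the flow on each edge at $T$. $\square$

If $S\ge3$, then Lemma 4.2 and Theorem 2.1 yield

$$\tau_{\rm mix}\le16n(n+1)\,64^S(3n)^{18S}\le(3n)^{22S},\tag{7}$$

since $16n(n+1)$ and $64$ are both at most $(3n)^3$.

By Lemma 3.2(a) we may always take $F_l=(d+1)^l$. Then $3\le S\le2(d+1)^h$, and

$$|B|\le F_h+d\sum_{l<h}F_l=2F_h-1\le2S.$$

This proves our main result.

**Theorem 4.3** *Let $d,h\ge1$, and let $A$ be a non-negative matrix with $n\ge2$ columns, any number of rows, and $d$-depth at most $h$. For all non-negative capacities, the random walk on $G_\Omega$ satisfies*
$$\tau_{\rm mix}\le(3n)^{44(d+1)^h}.$$

**Corollary 4.4** *For fixed $d$ and $h$, there is an fpras for $|\Omega|$ on non-negative rational instances of $d$-depth at most $h$.*

**Proof:** Let $\Omega_k$ be the set of solutions contained in $[k]$. Then $|\Omega_0|=1$, and each ratio $|\Omega_{k-1}|/|\Omega_k|$ lies in $[\frac12,1]$. Deleting columns does not increase the $d$-depth, so Theorem 4.3 lets us sample almost uniformly from every $\Omega_k$. The standard product estimator [14] now applies. The algorithm does not need to find a reduction. $\square$

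The exponent is much smaller for nested budgets, where each item has the same weight in all of its constraints.

**Theorem 4.5** *Suppose the constraints are $\sum_{i\in U_j}a_ix_i\le b_j$, where $a_i>0$ and the $U_j$ are distinct non-empty sets, any two of which are nested or disjoint. If each item lies in at most $h\ge1$ of these sets, then $\tau_{\rm mix}\le(3n)^{11(h+1)(h+2)}$.*

**Proof:** In each round, delete the constraints whose sets are maximal among those remaining, and delete no items. This is a $1$-reduction of length $h$. Each $W_K$ lies in the span of $w|_K$, where $w_i=a_i(y_i-x_i)$. By Lemma 3.2(b) we may take $F_l=l+1$. Then $S=(h+1)(h+2)/2$ and $|B|\le F_h\le S$, so (7) applies. $\square$

**Remark:** If all the $a_i$ are equal, these solutions are the independent sets of a matroid, and they can be sampled in polynomial time for every $h$ [1]. We do not know whether the exponent in Theorem 4.5 can be made independent of $h$. $\square$

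## 5 Long chains of hyperplanes

We now construct bottlenecks. Classes of items are arranged along a tree, and adjacent classes compete for one unit of capacity. Their item sizes differ slightly, so capacity is wasted whenever both are partly present. We choose the numbers of items so that wasted capacity is very unlikely under $\pi$.

**Lemma 5.1** *Let $\mathcal T$ be a tree with $m\ge1$ edges and maximum degree at most $3$. There are instances with $m$ constraints and arbitrarily large $n$, whose overlap graph is the line graph of $\mathcal T$, such that*
$$\tau_{\rm mix}\ge c_m\,n^{m/24}$$
*for a constant $c_m>0$. The same bound holds for every Markov chain on $\Omega$ that preserves $\pi$ and changes at most $m$ items per step.*

**Proof:** Call the two color classes of $\mathcal T$ *even* and *odd*. Put $k=3m$, and let $k_v=k$ for even $v$ and $k_v=k+1$ for odd $v$. Take a large integer $q$ and set $N=q^{k(k+1)}$.

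Give each vertex $v$ a class of $s_v=N^{\deg(v)/k_v}$ items. If $r_v$ denotes the number of items chosen from this class, the constraint for the edge $uv$ is

$$\delta_{uv}:=1-\frac{r_u}{k_u}-\frac{r_v}{k_v}\ge0.$$

The total number of items satisfies $n\le(m+1)N^{1/m}$. Below, implied constants depend only on $m$, and $q\to\infty$.

Since $r_v\le k_v$, there are $O(1)$ feasible vectors $(r_v)$. The number of solutions with a given vector is

$$\prod_v\binom{s_v}{r_v}=\Theta\big(N^{\sum_v\deg(v)r_v/k_v}\big)=\Theta\big(N^{m-\sum_e\delta_e}\big).\tag{8}$$

Fix an even vertex $\rho$. Divide $\Omega$ into $\Omega_-$, $\Omega_{\rm mid}$ and $\Omega_+$, according as $r_\rho<m$, $m\le r_\rho\le2m$ or $r_\rho>2m$. Taking $r_v=k_v$ on one color class and $r_v=0$ on the other makes every $\delta_e$ zero. By (8), both $\Omega_-$ and $\Omega_+$ have size $\Theta(N^m)$, and so does $\Omega$.

We claim that $\sum_e\delta_e\ge1/24$ throughout $\Omega_{\rm mid}$. Put

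$$\lambda_u=\frac{r_u}{k}\quad(u\text{ even}),\qquad\lambda_v=1-\frac{r_v}{k+1}\quad(v\text{ odd}).$$

On an edge with even end $u$ and odd end $v$ we have $\delta_{uv}=\lambda_v-\lambda_u\ge0$. Also $\lambda_\rho\in[\frac13,\frac23]$.

If some vertex has its $\lambda$-value outside $[\frac16,\frac56]$, then the path from $\rho$ to that vertex contributes at least $\frac16$ to $\sum_e\delta_e$. Otherwise, consider on each edge the identity

$$(k+1)\delta_{uv}=(k+1-r_v-r_u)-\lambda_u.$$

The left side is non-negative and $\lambda_u>0$, so the integer in parentheses is at least $1$. Hence $(k+1)\delta_{uv}\ge\frac16$, and

$$\sum_e\delta_e\ge\frac{m}{6(3m+1)}\ge\frac1{24}.$$

This proves the claim. By (8), $\pi(\Omega_{\rm mid})=O(N^{-1/24})=O(n^{-m/24})$.

A chain that changes at most $m$ items per step cannot pass between $\Omega_-$ and $\Omega_+$ without visiting $\Omega_{\rm mid}$. Start it uniformly in the smaller of these two sets, say $\Omega_*$. Its distribution at every time is at most $\pi/\pi(\Omega_*)$. So it leaves $\Omega_*$ within $t$ steps with probability at most $t\,\pi(\Omega_{\rm mid})/\pi(\Omega_*)$.

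While this bound is less than $\frac14$, the variation distance from $\pi$ exceeds $\frac14$, because $\pi(\Omega_*)\le\frac12$. The same is then true for some single initial state. Therefore

$$\tau_{\rm mix}\ge\frac{\pi(\Omega_*)}{4\,\pi(\Omega_{\rm mid})}\ge c_m\,n^{m/24}.\qquad\square$$

Taking $\mathcal T$ to be a path shows that the exponent in Theorem 4.3 has the right order.

**Theorem 5.2** *For all $d,h\ge1$ there is a constant $c>0$ and there are instances with arbitrarily large $n$, of $d$-depth at most $h$ and with each item in at most two constraints, such that*
$$\tau_{\rm mix}\ge c\,n^{(d+1)^h/48}.$$

**Proof:** Apply Lemma 5.1 to a path with $m=(d+1)^h-1\ge(d+1)^h/2$ edges, and number the constraints $1,\dots,m$ along it. In round $l=1,\dots,h$, delete the remaining multiples of $(d+1)^{h-l}$. Before that round, the constraints of a component form a run between consecutive multiples of $(d+1)^{h-l+1}$, so exactly $d$ of them are deleted. No constraint survives round $h$. $\square$

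Finally, we obtain the characterization described in the Introduction.

**Theorem 5.3** *Let $\mathcal G$ be a class of finite graphs closed under taking subgraphs. The following are equivalent.*

1. *One polynomial in $n$ bounds $\tau_{\rm mix}$ for all non-negative instances whose overlap graph belongs to $\mathcal G$.*
2. *The paths in members of $\mathcal G$ have bounded length.*

**Proof:** Suppose no path has more than $L\ge1$ vertices. Then Lemma 2.3 and Theorem 4.3 give $\tau_{\rm mix}\le(3n)^{44\cdot2^L}$.

If path lengths are unbounded, then $\mathcal G$ contains the path on $m$ vertices for every $m$. This is the line graph of the path with $m$ edges, so Lemma 5.1 rules out every polynomial bound. $\square$

**Remark:** The worst-case exponent really is exponential in $L$. Let $\mathcal T$ be the complete binary tree of height $t\ge1$, which has $2^{t+1}-2$ edges. Along a path in its line graph, the vertices shared by consecutive edges trace a path through at most $2t-1$ internal vertices of $\mathcal T$, and each is used at most twice. Thus $L\le4t-1$, while Lemma 5.1 gives the exponent $(2^{t+1}-2)/24$. $\square$

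## Appendix

### A.1 Limits of roundings

**Proof of Lemma 3.5(a):** Let $(\xi^t,p^t,z^t)\to(\xi,p,z)$, with $z^t\in\operatorname{Opt}(\xi^t,p^t)$. For large $t$ we have $\operatorname{fr}(p)\subseteq\operatorname{fr}(p^t)$. Write $\Phi^t=\Phi_{\xi^t,p^t}$. Let $\phi_c^t$ be the contribution of coordinate $c$ to $\Phi^t(z^t)$, taken to be zero if $c\notin\operatorname{fr}(p^t)$.

If $c\in\operatorname{fr}(p)$, then $\phi_c^t$ converges to the corresponding term of $\Phi_{\xi,p}(z)$.

Suppose instead that $p_c=0$. Along those $t$ for which $p_c^t>0$, the coefficient $g_c^t=\xi_c^t+\ln\big(p_c^t/(1-p_c^t)\big)$ tends to $-\infty$, and eventually $\phi_c^t\le p_c^t|g_c^t|\to0$. Thus $\limsup\phi_c^t\le0$. If moreover $z_c>0$, then $p_c^t>0$ for all large $t$, and $\phi_c^t\to-\infty$. The case $p_c=1$ is symmetric.

Since $\Phi^t(z^t)\ge\Phi^t(p^t)=0$, no contribution can tend to $-\infty$. Hence $z_c=p_c$ outside $\operatorname{fr}(p)$. Orthogonality to $V$ passes to the limit, so

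$$z\in Q(p),\qquad\limsup_t\Phi^t(z^t)\le\Phi_{\xi,p}(z).$$

Now take any $z'\in Q(p)$ and $0<\eta<1$. The vector $z'-p$ is orthogonal to $V$ and supported on $\operatorname{fr}(p)$. On that set, $p+\eta(z'-p)$ lies strictly between $0$ and $1$. It follows that $p^t+\eta(z'-p)\in Q(p^t)$ for large $t$. By optimality of $z^t$,

$$\Phi^t(z^t)\ge\Phi^t\big(p^t+\eta(z'-p)\big)\longrightarrow\eta\,\Phi_{\xi,p}(z').$$

Letting $\eta\to1$ gives $z\in\operatorname{Opt}(\xi,p)$.

Finally, $\operatorname{fr}(z)\subseteq\operatorname{fr}(z^t)$ for large $t$. So the condition $|\operatorname{fr}(z^t)|\le F$ also passes to the limit, which proves the statement for $R$. $\square$

### A.2 Counting sign vectors

The following standard estimate was used in Lemma 3.6.

**Lemma A.2** *Any $s$ affine functions on an $r$-dimensional real affine space realize at most $(2s+1)^r$ sign vectors in $\{-,0,+\}^s$.*

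**Proof:** This is clear if $s=0$ or $r=0$. Otherwise we use induction. The points realizing a given sign vector of the first $s-1$ functions form a convex set. If the last function is constant, it splits none of these sets. If not, it can split only those that meet its zero hyperplane, and it splits each into at most three parts. The total is therefore at most

$$(2s-1)^r+2(2s-1)^{r-1}\le(2s+1)^r.\qquad\square$$
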